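# Preconditioned ADMM with Non-Self-Adjoint Preconditioners: Weak Convergence and a Sharp Numerical-Range Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the preconditioned alternating direction method of multipliers (ADMM) for non-smooth convex two-block problems in Hilbert spaces. A saddle point is assumed to exist, and the unpreconditioned subproblems are assumed to be strongly monotone. The convergence theorem of Bredies and Sun requires self-adjoint preconditioners. We remove this requirement for the first block. Weak convergence is proved under an explicit inequality in which the curvature $S\ge0$ of the first functional compensates the skew part of its preconditioner $N$. The criterion is sharp for the class of problems with $S$ positive definite and $rA^*A\le\alpha S$, where $r$ is the step-size, $A$ is the first constraint operator and $\alpha\ge1/3$. The method converges if the closed numerical range of $N$ relative to $S$ lies in an explicit convex region. If the numerical range leaves this region, it fails for a linearly constrained quadratic problem on two copies of the space. In finite dimensions, this gives a necessary and sufficient condition for the class. The proof rests on a pair of Zames–Falb multipliers with exactly prescribed phases.

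**Keywords** Alternating direction method of multipliers · Non-self-adjoint preconditioners · Weak convergence · Numerical range

**Mathematics Subject Classification** 65K10 · 90C25 · 65F08 · 47A12

## 1 Introduction

The *alternating direction method of multipliers* (ADMM) [2, 3] minimizes a sum $F(u)+G(p)$ of convex functionals under a constraint $Au+Bp=c$ by updating $u$, $p$ and a Lagrange multiplier in turn. Its cost is usually dominated by the two implicit subproblems. These may be solved inexactly if the errors are summable [4]. Alternatively, the operators $rA^*A$ and $rB^*B$ that occur in them may be replaced by preconditioners $N$ and $L$, and then no error control is needed.

For the latter approach, Bredies and Sun [1, Theorem 3.7] proved weak convergence in Hilbert spaces. Besides the existence of a saddle point and strong monotonicity of the subproblems, they assume that $N\ge rA^*A$ and $L\ge rB^*B$ are self-adjoint and that one of five conditions on injectivity, compactness or weak closedness holds. Self-adjointness is built into their proof, in which the preconditioners form part of the metric of a proximal point method.

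In this paper, we ask which operators $N$ may be used if self-adjointness is given up. Many inner solvers lead to such operators, for instance forward Gauss–Seidel sweeps as in [10], successive over-relaxation, or multigrid cycles without post-smoothing. The direct multi-block ADMM is also of this form, with a block triangular $N$. Since it may diverge [11], some condition is needed.

Our contribution consists of two theorems. In both, $L\ge rB^*B$ remains self-adjoint, and $S\ge0$ is an operator for which $F-\frac12\langle S\cdot,\cdot\rangle$ is convex.

- Theorem 3.6 gives weak convergence for every bounded $N$ that satisfies the inequality in Definition 2.1. It keeps the saddle-point and strong monotonicity assumptions of [1], needs none of the five additional conditions, and contains [1, Theorem 3.7] as the case $S=0$.
- Theorem 4.1 shows that this inequality cannot be improved. Let $S$ be positive definite, let $rA^*A\le\alpha S$ with $\alpha\ge\frac13$, and let $\Omega_\alpha$ be the set of all $\nu\in\mathbb C$ with
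$$
(\operatorname{Im}\nu)^2<\frac{(1+\beta)^2}{4\beta}\,(4\operatorname{Re}\nu+2-3\beta)\qquad\text{for all }\beta\in(0,\alpha].\tag{1.1}
$$
The method converges if the closure of the numerical range of $N$ relative to $S$ lies in $\Omega_\alpha$. If the numerical range is not contained in $\Omega_\alpha$, it fails for a problem of this class posed on two copies of the space.

The counterexamples are linear iterations. Within this class, non-smooth functionals are therefore no more restrictive for the preconditioner than quadratic ones.

Let us relate these results to the literature. For self-adjoint preconditioners, the five conditions of [1] were already removed by Sun [5], and we do not claim this as new; see also [6, 7] for variable metrics and degenerate proximal point methods. Self-adjoint but indefinite proximal terms are treated in [8, 9], where [9] identifies the factor $3/4$ that reappears in (2.7) below. Non-self-adjoint operators occur implicitly in the finite-dimensional results on the direct multi-block ADMM with strongly convex blocks [12, 13]. These give sufficient step-size bounds for one particular triangular $N$. Liu, Xu and Yin [14] allow a fixed, sufficiently large number of non-symmetric inner iterations in finite dimensions, under strong convexity, coercivity and a Kurdyka–Łojasiewicz assumption. We know of no published sharp criterion for a general non-self-adjoint $N$.

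Our tools come from absolute stability theory. Lemma 3.2 is the multiplier inequality of Zames and Falb [15] and Willems and Brockett [16], and the continuation argument in Lemma 3.5 follows Megretski and Rantzer [17]. Such methods were brought to optimization in [18] and to ADMM in [19]. Their exactness after enlarging the dimension is studied in [20]. The new ingredient is Lemma 3.3, which constructs two coupled multipliers whose phases match the worst linear problem at all frequencies simultaneously.

The paper is organized as follows. Section 2 introduces the method and the feasibility condition. Section 3 proves convergence. Section 4 establishes sharpness and discusses inner iterations for linear subproblems. Section 5 concludes.

## 2 Preconditioned ADMM with a Non-Self-Adjoint Preconditioner

Let $X,Y,Z$ be real Hilbert spaces, $A\in\mathcal L(X,Z)$, $B\in\mathcal L(Y,Z)$ and $c\in Z$. Let $F$ and $G$ be proper, convex and lower semi-continuous. We consider
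$$
\min_{u\in X,\ p\in Y}F(u)+G(p)\qquad\text{subject to }Au+Bp=c.\tag{2.1}
$$
A *saddle point* is a triple $q=(u,p,\lambda)$ with
$$
-A^*\lambda\in\partial F(u),\qquad-B^*\lambda\in\partial G(p),\qquad Au+Bp=c.\tag{2.2}
$$
For $r>0$, $N\in\mathcal L(X)$ and $L\in\mathcal L(Y)$, the method of [1] is
$$
\begin{cases}
u^{k+1}=(N+\partial F)^{-1}[A^*(-rBp^k-\lambda^k+rc)+(N-rA^*A)u^k],\\
p^{k+1}=(L+\partial G)^{-1}[B^*(-\lambda^k-rAu^{k+1}+rc)+(L-rB^*B)p^k],\\
\lambda^{k+1}=\lambda^k+r(Au^{k+1}+Bp^{k+1}-c).
\end{cases}\tag{PADMM}
$$
We write $\|x\|_K^2=\langle Kx,x\rangle$ for self-adjoint $K\ge0$, and $K>0$ means that $K$ is bounded below by a positive multiple of $I$. Throughout, we assume
$$
rA^*A+\partial F\ \text{ and }\ rB^*B+\partial G\ \text{ are strongly monotone},\tag{2.3}
$$
$$
L=L^*,\qquad Q:=L-rB^*B\ge0,\tag{2.4}
$$
$$
S=S^*\in\mathcal L(X),\quad S\ge0,\qquad F-\tfrac12\|\cdot\|_S^2\ \text{ is convex}.\tag{2.5}
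$$
The first two assumptions are those of [1]. The third is no restriction, since $S=0$ is allowed.

Operators are extended to the complexification $X_{\mathbb C}$, whose scalar product is taken to be conjugate-linear in the first argument. We put
$$
D:=\tfrac12(N+N^*)+S,\qquad N_a:=\tfrac12(N-N^*).
$$
For a parameter $\vartheta\in[\frac12,2]$ and $t\ge0$, let
$$
\theta(t):=\max\Big\{\vartheta,\frac{t^2}{t^2+3}\Big\},\qquad\chi(t):=\theta(t)(t^2+3)-t^2\ge0,
$$
$$
\Phi_t(z):=t^2\|z\|_S^2+\theta(t)\big(4\operatorname{Re}\langle Nz,z\rangle+2\|z\|_S^2\big)-r\chi(t)\|Az\|^2-2t\,|\operatorname{Im}\langle Nz,z\rangle|.
$$

**Definition 2.1.** The operator $N$ is *feasible* if $D\ge0$ and there are $\vartheta\in[\frac12,2]$ and $\varepsilon>0$ such that
$$
\Phi_t(z)\ge\varepsilon\big(t^2\|z\|_S^2+\|z\|_D^2\big)\qquad\text{for all }t\ge0,\ z\in X_{\mathbb C}.\tag{2.6}
$$

**Remark 2.2.** The simplest choice is $\vartheta=1$, for which $\theta\equiv1$ and $\chi\equiv3$. With $W:=2(N+N^*)+2S-3rA^*A$, it shows that $N$ is feasible if, for some $\eta\in(0,1]$,
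$$
W\ge\eta D\ge0\qquad\text{and}\qquad|\operatorname{Im}\langle Nz,z\rangle|\le(1-\eta)\|z\|_S\|z\|_W\quad\text{for all }z\in X_{\mathbb C}.
$$
Indeed, then $\Phi_t(z)\ge\eta(t^2\|z\|_S^2+\|z\|_W^2)$. Every self-adjoint $N\ge rA^*A$ satisfies this with $S=0$ and $\eta=1$.

**Lemma 2.3.** *If $N$ is feasible, then* (PADMM) *is well-defined, and for all $z\in X_{\mathbb C}$ and $x,x'\in X$,*
$$
D\ge\tfrac12S+\tfrac34rA^*A,\tag{2.7}
$$
$$
|\operatorname{Im}\langle Nz,z\rangle|\le\sqrt8\,\|z\|_S\|z\|_D,\qquad|\langle Nx,x'\rangle|\le10\|x\|_D\|x'\|_D.\tag{2.8}
$$

*Proof.* Inequality (2.7) is $\Phi_0\ge0$. Since $\theta\le2$, we obtain from $\Phi_t\ge0$ that
$$
2t|\operatorname{Im}\langle Nz,z\rangle|\le t^2\|z\|_S^2+8\|z\|_D^2\qquad\text{for all }t>0.
$$
This gives the first part of (2.8). As $S\le2D$, it follows that $|\langle Nz,z\rangle|\le5\|z\|_D^2$, and polarization gives the second part.

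The operator $N+\partial F=(N+S)+(\partial F-S)$ is the sum of a bounded monotone linear operator and a subdifferential, so it is maximally monotone. By (2.7), $(N+\partial F)-\frac12(rA^*A+\partial F)$ is the sum of a monotone linear operator and $\frac12(\partial F-S)$, with the same subgradient used in each term. Hence $N+\partial F$ is strongly monotone and has an everywhere defined Lipschitz inverse [21]. The same holds for $L+\partial G$ by (2.3) and (2.4). □

For the analysis, we move a given saddle point $(\hat u,\hat p,\hat\lambda)$ to the origin. To this end, subtract it from the iterates, replace $F$ by $F(\hat u+\cdot)-F(\hat u)+\langle A^*\hat\lambda,\cdot\rangle$, and treat $G$ likewise. The iteration and the assumptions keep their form, and now
$$
c=0,\qquad F(0)=G(0)=0,\qquad0\in\partial F(0),\qquad0\in\partial G(0).
$$
Write $\delta x^k=x^k-x^{k-1}$ and set $\lambda^{-1}:=\lambda^0-r(Au^0+Bp^0)$. Then (PADMM) is the case $\mu=0$ of the following system for $k\ge1$:
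$$
\begin{aligned}
f^k&:=-A^*(\lambda^k-\delta^2\lambda^k)-N\delta u^k-\mu u^k\in\partial F(u^k),\\
g^k&:=-B^*\lambda^k-Q\delta p^k-\mu p^k\in\partial G(p^k),\\
Au^k+Bp^k&=\tfrac1r\delta\lambda^k+\mu\lambda^k.
\end{aligned}\tag{2.9}
$$
The parameter $\mu\in[0,1]$ only serves as a regularization in the proof, and we admit arbitrary initial values $(u^0,p^0,\lambda^0,\lambda^{-1})$ in (2.9).

Since $\lambda^k-\delta^2\lambda^k=2\lambda^{k-1}-\lambda^{k-2}$, the first line determines $u^k$ by inverting $N+\mu I+\partial F$. After $\lambda^k$ is eliminated by the third line, the second determines $p^k$ by inverting $\frac r{1+r\mu}B^*B+Q+\mu I+\partial G$. For feasible $N$, these operators are strongly monotone uniformly in $\mu\in[0,1]$. By induction, each iterate $q^k=(u^k,p^k,\lambda^k)$ depends continuously on $\mu\in[0,1]$.

## 3 Convergence of Preconditioned ADMM

In this section, $N$ is feasible unless stated otherwise, and a saddle point has been moved to the origin. The proof is divided into five lemmas. The first shows that the iteration is controlled by
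$$
\Delta_n:=\sum_{k=2}^n\big(\|u^k\|_S^2+\|\delta u^k\|_D^2\big),
$$
and the other four show that $\Delta_\infty<\infty$.

We use the Fourier transform $\hat x(\omega)=\sum_kx^ke^{-ik\omega}$. The symbol of $\delta$ is
$$
w:=1-e^{-i\omega}=y+i\sin\omega,\qquad y:=1-\cos\omega,\qquad w\bar w=w+\bar w=2y.
$$
For a solution of (2.9), put
$$
\begin{aligned}
V_k&:=\tfrac1{2r}\big(\|\lambda^k\|^2+\|\delta\lambda^k\|^2\big)-\langle\delta\lambda^k,Au^k\rangle+\tfrac12\langle Nu^k,u^k\rangle+\tfrac12\big(\|p^k\|_Q^2+\|\delta p^k\|_Q^2\big),\\
R_k&:=-\tfrac12\langle(N-rA^*A)\delta u^k,\delta u^k\rangle-\langle N_a\delta u^k,u^k\rangle.
\end{aligned}
$$

**Lemma 3.1.** *For any $N\in\mathcal L(X)$, a solution of* (2.9) *satisfies, for $k\ge2$,*
$$
V_k-V_{k-1}+\tfrac1{2r}\|\delta\lambda^k\|^2+\tfrac12\|\delta p^k\|_Q^2+\|u^k\|_S^2+\mu\|q^k\|^2\le R_k.\tag{3.1}
$$
*If $N$ is feasible, then for $1\le l<n$ and $\eta>0$,*
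$$
\Big|\sum_{k=l+1}^n\langle N_a\delta u^k,u^k\rangle\Big|\le\eta\Big(\|u^l\|_D^2+\|u^n\|_D^2+\sum_{k=l+1}^n\|\delta u^k\|_D^2\Big)+\frac2\eta\sum_{k=l}^n\|u^k\|_S^2,\tag{3.2}
$$
*and, with $C$ depending on the initial values but not on $n$ or $\mu$,*
$$
\|q^n\|^2+\sum_{k=2}^n\big(\|\delta\lambda^k\|^2+\|\delta p^k\|_Q^2\big)\le C(1+\Delta_n).\tag{3.3}
$$

*Proof.* We drop the index $k$. Monotonicity gives $\langle f,u\rangle+\langle g,p\rangle\ge\|u\|_S^2$ and $\langle\delta g,\delta p\rangle\ge0$. By (2.9), these imply
$$
\|u\|_S^2+\mu\|q\|^2+\tfrac1r\langle\lambda,\delta\lambda\rangle-\langle\delta^2\lambda,Au\rangle+\langle N\delta u,u\rangle+\langle Q\delta p,p\rangle\le0,
$$
$$
\tfrac1r\langle\delta\lambda,\delta^2\lambda\rangle-\langle\delta\lambda,A\delta u\rangle+\langle Q\delta^2p,\delta p\rangle\le0.
$$
Add the two inequalities. Use $2\langle K\delta x,x\rangle=\delta\langle Kx,x\rangle+\langle K\delta x,\delta x\rangle$ for self-adjoint $K$, together with
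$$
\langle\delta^2\lambda,Au\rangle+\langle\delta\lambda,A\delta u\rangle=\delta\langle\delta\lambda,Au\rangle+\langle\delta^2\lambda,A\delta u\rangle.
$$
Then (3.1) follows from $\frac1{2r}\|\delta^2\lambda\|^2-\langle\delta^2\lambda,A\delta u\rangle\ge-\frac r2\|A\delta u\|^2$.

For (3.2), replace $u^k$ by $0$ outside $l\le k\le n$. Since $\langle N_au^l,u^l\rangle=0$, the sum in question equals
$$
\sum_{k\in\mathbb Z}\langle N_a\delta u^k,u^k\rangle=\frac1{2\pi}\int_{-\pi}^\pi\sin\omega\,\operatorname{Im}\langle N\hat u,\hat u\rangle\,d\omega.
$$
By (2.8), the modulus of the integrand is at most $\eta|w|^2\|\hat u\|_D^2+\frac2\eta\|\hat u\|_S^2$. Parseval's identity gives (3.2).

For (3.3), recall that $q^1$ is bounded uniformly in $\mu$. By (2.7), (2.8) and (3.2) with $l=1$ and $\eta=\frac1{12}$,
$$
\sum_{k=2}^nR_k\le C(1+\Delta_n)+\tfrac1{12}\|u^n\|_D^2.
$$
Moreover, $\frac1r\|\delta\lambda\|^2-\langle\delta\lambda,Au\rangle\ge-\frac r4\|Au\|^2\ge-\frac13\|u\|_D^2$, so
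$$
V_n+\tfrac1{2r}\|\delta\lambda^n\|^2+\|u^n\|_S^2\ge\tfrac1{2r}\|\lambda^n\|^2+\tfrac16\|u^n\|_D^2+\tfrac12\|p^n\|_Q^2.
$$
Summing (3.1) therefore bounds $\|\lambda^n\|^2$, $\|u^n\|_D^2$ and $\|p^n\|_Q^2$ by $C(1+\Delta_n)$. As $V_n\ge-2\|u^n\|_D^2$, the same summation bounds the sum in (3.3).

Finally, (2.3) gives $\|u^n\|^2\le C(\langle f^n,u^n\rangle+r\|Au^n\|^2)$ and $\|p^n\|^2\le C(\langle g^n,p^n\rangle+r\|Bp^n\|^2)$. By (2.7)–(2.9), both right-hand sides are bounded in terms of the quantities just estimated. □

Let $\mathcal A$ be the algebra of functions $\Pi(\omega)=\sum_j\pi_je^{-ij\omega}$ with real coefficients and finite norm $\|\Pi\|_{\mathcal A}=\sum_j|\pi_j|$. Such a function acts on sequences by $(\Pi x)^k=\sum_j\pi_jx^{k-j}$. We call $\Pi$ *admissible* if $\pi_j\le0$ for $j\ne0$ and $\Pi(0)>0$. In this case, $\operatorname{Re}\Pi\ge\Pi(0)$ everywhere. The following inequality is classical [15, 16].

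**Lemma 3.2.** *Let $\varphi$ be convex with $\varphi(0)=0$ and $0\in\partial\varphi(0)$. Let $x$ and $g$ be square-summable sequences on $\mathbb Z$ with $g^k\in\partial\varphi(x^k)$. Then $\langle g,\Pi x\rangle_{\ell^2}\ge0$ for every admissible $\Pi$.*

*Proof.* The numbers $\varphi(x^k)\in[0,\langle g^k,x^k\rangle]$ are summable. Summing $\langle g^k,x^k-x^{k-j}\rangle\ge\varphi(x^k)-\varphi(x^{k-j})$ over $k$ thus gives a non-negative number. It remains to note that $(\Pi x)^k=\Pi(0)x^k+\sum_{j\ne0}|\pi_j|(x^k-x^{k-j})$. □

We now construct the multipliers. Frequencies are related to the variable in (2.6) by $t=|\cot(\omega/2)|$, so that $y=2/(1+t^2)$ and $|\sin\omega|=ty$. With $\gamma_0:=\vartheta-\frac12\in[0,\frac32]$, we have
$$
\gamma:=\theta(t)-\frac12=\max\Big\{\gamma_0,\frac{1-2y}{2+2y}\Big\}.
$$

**Lemma 3.3.** *There is a real function $m$ with positive infimum such that both*
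$$
\Pi_F=m\,(1+\gamma w)\qquad\text{and}\qquad\Pi_G=m\,(1+\gamma\bar w)(1+w)
$$
*are admissible.*

*Proof.* Put $e:=\gamma-\gamma_0$. This function is even and Lipschitz continuous. On $[0,\pi]$, it is supported in an interval $[0,\omega_0]$ with $\omega_0\le\pi/3$, where
$$
e'=-\frac{3\sin\omega}{2(1+y)^2}.
$$
If $\gamma_0\ge\frac12$, then $e=0$.

*Step 1: We show that*
$$
\|ew\|_{\mathcal A}<0.36,\qquad\|e\,(1+4y)\sin\omega\|_{\mathcal A}<0.64.\tag{3.4}
$$
Let $h$ be Lipschitz on $[0,\pi]$ and vanish at $0$ and on $[\pi/3,\pi]$. Expand $h=\sum_{j\ge1}a_j\sin(\nu_j\omega)$, where either $\nu_j=j$ or $\nu_j=j-\frac12$. In both cases $\sum_j(9+\nu_j^2)^{-1}\le\pi/6$. This follows by comparison with an integral in the first case, and in the second the sum equals $\frac\pi6\tanh3\pi$.

Wirtinger's inequality on $[0,\pi/3]$ gives $9\int h^2\le\int h'^2$. As in Hardy's proof of Carlson's inequality [23], the Cauchy–Schwarz inequality yields
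$$
\Big(\sum_j|a_j|\Big)^2\le\frac\pi6\cdot\frac2\pi\int_0^\pi(9h^2+h'^2)\le\frac23\int_0^\pi h'^2.\tag{3.5}
$$
If $h=e\psi$ with $\psi$ smooth and $\psi(0)=0$, integration by parts gives
$$
\int_0^\pi h'^2=\int_0^{\omega_0}\big(e'^2\psi^2-e^2\psi\psi''\big).\tag{3.6}
$$

First take $\psi=2\sin(\omega/2)$ and $\nu_j=j-\frac12$. Since $ew=i\exp(-i\omega/2)\,h$, we have $\|ew\|_{\mathcal A}=\sum_j|a_j|$. Moreover, $e'^2\le\frac12$, because
$$
2(1+y)^4-9\sin^2\omega\ge2-10y+21y^2>0.
$$
As $\psi^2=2y$ and $\psi''=-\psi/4$, (3.6) and Wirtinger's inequality give $\int h'^2\le\int_0^{\pi/3}y\,d\omega+\frac1{36}\int h'^2$. Hence
$$
\|ew\|_{\mathcal A}^2\le\frac23\cdot\frac{36}{35}\Big(\frac\pi3-\frac{\sqrt3}2\Big)<0.125<0.36^2.
$$

Next take $\psi=(1+4y)\sin\omega$ and $\nu_j=j$. On $[0,\pi/3]$, we have $\psi''=(16\cos\omega-5)\sin\omega\ge0$. Also, $|e'|\psi\le2\sin^2\omega$, because $4(1+y)^2-3(1+4y)=(1-2y)^2$. Hence
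$$
\|e\psi\|_{\mathcal A}^2\le\frac23\int_0^{\pi/3}4\sin^4\omega\,d\omega=\frac23\Big(\frac\pi2-\frac{9\sqrt3}{16}\Big)<0.398<0.64^2.
$$

*Step 2: A family of admissible pairs.* Let $\mathcal P\subset\mathcal A$ be the closed cone of functions with non-negative coefficients. It is closed under products and conjugation, and $\|H\|_{\mathcal A}=H(0)$ on $\mathcal P$. For $b\ge0$, the geometric series shows that $(1+bw)^{-1}$ belongs to $\mathcal P$ and has norm $1$. For $H\in\mathcal P$ with $H(0)<1$, define
$$
\Pi_F:=1+\gamma_0w-\frac H{(1+\gamma_0\bar w)(1+w)(1+\bar w)},
$$
$$
\Pi_G:=\overline{\Pi_F}\,(1+w)=1+(1+\gamma_0)w+2\gamma_0\bar w-\frac{\bar H}{(1+\gamma_0w)(1+\bar w)}.
$$
Both fractions belong to $\mathcal P$, and $\Pi_F(0)=\Pi_G(0)=1-H(0)>0$. Thus, both functions are admissible.

*Step 3: Adjusting the phase.* We choose $H$ such that $(1+\gamma\bar w)\Pi_F$ is real. As $|1+w|^2=1+4y$, this means
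$$
\operatorname{Im}H=-e\,(1+4y)\sin\omega-\operatorname{Im}\frac{e\bar wH}{1+\gamma_0\bar w}=:J(H).\tag{3.7}
$$
The function $J(H)$ is a real sine series $\sum_{j\ge1}J_j\sin j\omega$. To it we assign
$$
\Lambda(H):=\sum_{j\ge1}\big(J_j^+\exp(ij\omega)+J_j^-\exp(-ij\omega)\big)\in\mathcal P,
$$
where $J_j^\pm$ are the positive and negative parts of $J_j$. Then $\operatorname{Im}\Lambda(H)=J(H)$. The passage from $(J_j)\in\ell^1$ to $\Lambda(H)$ is an isometry, and taking imaginary parts does not increase the sum of the moduli of the coefficients.

By (3.4), $\Lambda$ is a contraction of $\mathcal P$ with constant less than $0.36$, and $\|\Lambda(0)\|_{\mathcal A}<0.64$. Its fixed point solves (3.7) and satisfies $H(0)<1$. Consequently, $\Pi_F=m(1+\gamma w)$ with $m$ real. Finally, $m(1+\gamma y)=\operatorname{Re}\Pi_F\ge\Pi_F(0)$ gives $m\ge\Pi_F(0)/4$. □

The multipliers are not causal, so they can only be applied to trajectories already known to be square-summable. We will obtain this property by continuation along
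$$
N_\tau:=(1-\tau)\kappa I+\tau N,\qquad\tau\in[0,1],\qquad\kappa:=\max\{\|N\|,r\|A\|^2\}.
$$
Replacing $N$ by $N_\tau$ increases $\operatorname{Re}\langle Nz,z\rangle$ and decreases $|\operatorname{Im}\langle Nz,z\rangle|$. Hence (2.9) remains uniquely solvable, and $\Phi_t$ does not decrease. In what follows, $D$ and $\Delta_n$ always refer to $N$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of sequences indexed by $k\ge1$.

**Lemma 3.4.** *Let $q$ be a square-summable solution of* (2.9) *with $N_\tau$ in place of $N$ and with a square-summable term $d^k$ added in the definition of $f^k$. Then*
$$
c_1\big(\Delta_\infty+\mu\|q\|_2^2\big)\le C_0\|q\|_\infty+\|\Pi_F\|_{\mathcal A}\|d\|_2\|u\|_2.\tag{3.8}
$$
*Here, $c_1>0$ depends only on $\varepsilon$ and $\vartheta$, and $C_0$ depends on the initial values but not on $\mu$, $\tau$ or $d$.*

*Proof.* Replace all sequences by $0$ for $k\le0$. The inclusions then hold on all of $\mathbb Z$, and
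$$
\begin{aligned}
\hat f&=-(1-w^2)A^*\hat\lambda-(wN_\tau+\mu)\hat u+\hat d+\hat d_1,\\
\hat g&=-B^*\hat\lambda-(wQ+\mu)\hat p+\hat d_2,\\
B\hat p&=(w/r+\mu)\hat\lambda-A\hat u+\hat d_3.
\end{aligned}
$$
The sequences $d_1,d_2,d_3$ are supported in $\{1,2\}$ and bounded in terms of the initial values. Lemma 3.2, applied to $F-\frac12\|\cdot\|_S^2$ and to $G$, gives
$$
\langle f-Su,\Pi_Fu\rangle_{\ell^2}+\langle g,\Pi_Gp\rangle_{\ell^2}\ge0.
$$
Inserting the three identities, we obtain
$$
\frac1{2\pi}\int_{-\pi}^\pi E\,d\omega\le\langle d+d_1,\Pi_Fu\rangle_{\ell^2}+\langle d_2,\Pi_Gp\rangle_{\ell^2}-\langle\lambda,\Pi_Gd_3\rangle_{\ell^2},\tag{3.9}
$$
where
$$
\begin{aligned}
E={}&\operatorname{Re}\Pi_F\,\|\hat u\|_S^2+\operatorname{Re}\big(\bar w\Pi_F\langle N_\tau\hat u,\hat u\rangle\big)\\
&+\tfrac1r\operatorname{Re}(w\Pi_G)\|\hat\lambda\|^2-\operatorname{Re}\big((\Pi_G-(1-\bar w^2)\Pi_F)\langle\hat\lambda,A\hat u\rangle\big)\\
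&+\operatorname{Re}(\bar w\Pi_G)\|\hat p\|_Q^2+\mu\operatorname{Re}\Pi_F\,\|\hat u\|^2+\mu\operatorname{Re}\Pi_G\,(\|\hat p\|^2+\|\hat\lambda\|^2).
\end{aligned}
$$
The right-hand side of (3.9) is bounded by that of (3.8).

To estimate $E$, let $\omega\ne0$. From $w\bar w=w+\bar w=2y$ and $y\chi=2y(1+\gamma)+2\gamma-1$, one computes
$$
\operatorname{Re}\Pi_F=\tfrac{my}2(t^2+2\theta),\qquad\bar w\Pi_F=m(2\theta y-i\sin\omega),
$$
$$
\Pi_G-(1-\bar w^2)\Pi_F=my\chi\,\bar w,\qquad\operatorname{Re}(w\Pi_G)=\tfrac{my\chi}2|w|^2,\qquad\operatorname{Re}(\bar w\Pi_G)=my(3-2\gamma+4\gamma y).
$$
Since $\chi\ge0$, the second line of $E$ satisfies
$$
\tfrac{my\chi}2\Big(\tfrac1r\|w\hat\lambda\|^2-2\operatorname{Re}\langle w\hat\lambda,A\hat u\rangle\Big)\ge-\tfrac{my\chi}2\,r\|A\hat u\|^2.
$$
Since $0\le\gamma\le\frac32$, the third line is at least $\mu\Pi_F(0)\|\hat q\|^2$. Together with $|\sin\omega|=ty$, this gives
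$$
E\ge\tfrac{my}2\Phi_t(\hat u)+\mu\Pi_F(0)\|\hat q\|^2.
$$
By (2.6) and $D\ge S/2$,
$$
\tfrac y2\Phi_t(\hat u)\ge\varepsilon\Big((1-\tfrac y2)\|\hat u\|_S^2+\tfrac y2\|\hat u\|_D^2\Big)\ge\tfrac\varepsilon8\big(\|\hat u\|_S^2+\|w\hat u\|_D^2\big).
$$
Parseval's identity now yields (3.8). □

**Lemma 3.5.** *Every solution of* (2.9) *with $\mu=0$ satisfies $\Delta_\infty<\infty$.*

*Proof.* First fix $\mu\in(0,1]$. Call $\tau$ *stable* if all solutions of (2.9) with $N_\tau$ in place of $N$ are square-summable. For $N_0=\kappa I\ge rA^*A$, we have $R_k\le0\le V_k$. Thus (3.1) shows that $\tau=0$ is stable.

Let $\tau$ be stable, and let $\tau'\in[0,1]$ satisfy
$$
4|\tau'-\tau|\,\|N-\kappa I\|\,\|\Pi_F\|_{\mathcal A}\le c_1\mu.\tag{3.10}
$$
Take a solution for $N_{\tau'}$, keep its first $n$ steps, and continue with $N_\tau$. The resulting sequence $q$ is square-summable, since $\tau$ is stable. It satisfies the assumptions of Lemma 3.4 with
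$$
d^k=(\tau-\tau')(N-\kappa I)\delta u^k\quad\text{for }1\le k\le n,\qquad d^k=0\quad\text{for }k>n.
$$
By (3.10), $\|\Pi_F\|_{\mathcal A}\|d\|_2\le\frac{c_1\mu}4(2\|u\|_2+\|u^0\|)$. Hence (3.8) gives
$$
\tfrac{c_1\mu}2\|q\|_2^2\le\big(C_0+\tfrac{c_1\mu}4\|u^0\|\big)\|q\|_2.
$$
This bound on $\|q\|_2$ does not depend on $n$, so $\tau'$ is stable. The step length allowed by (3.10) does not depend on $\tau$, and therefore $\tau=1$ is stable.

Now fix the initial values. For every $\mu\in(0,1]$, we know that $\Delta_\infty$ is finite. Lemma 3.4 with $\tau=1$ and $d=0$, combined with (3.3), gives
$$
c_1\Delta_\infty\le C_0\|q\|_\infty\le C_0\sqrt{C(1+\Delta_\infty)}.
$$
Thus $\Delta_\infty$ is bounded independently of $\mu$. Since each $\Delta_n$ is continuous in $\mu\in[0,1]$, the bound carries over to $\mu=0$. □

We can now state the convergence theorem in the original variables.

**Theorem 3.6.** *Let* (2.3)–(2.5) *hold, let $N$ be feasible, and suppose that* (2.1) *has a saddle point. Then, for all initial values, the sequence $(u^k,p^k,\lambda^k)$ generated by* (PADMM) *converges weakly to a saddle point $(u^*,p^*,\lambda^*)$. Moreover,*
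$$
\sum_k\Big(\|u^k-u^*\|_S^2+\|u^{k+1}-u^k\|_D^2+\|Au^k+Bp^k-c\|^2\Big)<\infty.\tag{3.11}
$$

*Proof.* Move any saddle point to the origin. By Lemma 3.5 and (3.3), the sequence $\{q^k\}$ is bounded, and $\|u^k\|_S$, $\|\delta u^k\|_D$, $\|\delta\lambda^k\|$ and $\|\delta p^k\|_Q$ are square-summable. This proves (3.11) with any saddle point in place of the limit. By (2.8), also $N\delta u^k\to0$.

The operator
$$
(u,p,\lambda)\mapsto\big(\partial F(u)+A^*\lambda,\ \partial G(p)+B^*\lambda,\ -Au-Bp\big)
$$
is maximally monotone, so its graph is sequentially weak-strong closed [21]. By (2.9), its value at $q^k$ contains $(A^*\delta^2\lambda^k-N\delta u^k,\,-Q\delta p^k,\,-\delta\lambda^k/r)$, which tends to zero in norm. Hence every weak accumulation point of $\{q^k\}$ is a saddle point.

Next, the series $\sum_kR_k$ converges. Its first part converges absolutely. Its second part satisfies the Cauchy criterion, as one sees from (3.2) by letting first $l\to\infty$ and then $\eta\to0$. By (3.1), the bounded sequence $V_k-\sum_{j=2}^kR_j$ is non-increasing, so $V_k$ converges. In terms of the seminorm
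$$
\|q\|_{\mathcal M}^2:=\|u\|_D^2+\|p\|_Q^2+\tfrac1r\|\lambda\|^2,
$$
we have $V_k-\frac12\|q^k\|_{\mathcal M}^2\to0$. In the original variables, this means that $\|q^k-\hat q\|_{\mathcal M}$ converges for every saddle point $\hat q$.

We conclude by Opial's argument [22]. If $q'$ and $q''$ are weak accumulation points, then $\|q^k-q'\|_{\mathcal M}^2-\|q^k-q''\|_{\mathcal M}^2$ converges, and hence so does $\langle q^k,q'-q''\rangle_{\mathcal M}$. Evaluating the limit along both subsequences gives $\|q'-q''\|_{\mathcal M}=0$. Thus $\lambda'=\lambda''$ and, by (2.7), $Au'=Au''$. The constraint then gives $Bp'=Bp''$. By (2.2) and (2.3), every saddle point satisfies
$$
u=(rA^*A+\partial F)^{-1}A^*(rAu-\lambda),\qquad p=(rB^*B+\partial G)^{-1}B^*(rBp-\lambda).
$$
Therefore $q'=q''$, and the whole sequence converges weakly. □

**Corollary 3.7.** *In the situation of Theorem 3.6, $u^k\to u^*$ strongly if $S>0$ or if $A$ is compact.*

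*Proof.* The first case follows from (3.11). In the second case, write
$$
u^k=(rA^*A+\partial F)^{-1}\big[A^*(rAu^k-2\lambda^{k-1}+\lambda^{k-2})-N\delta u^k\big]
$$
and note that the bracket converges strongly. □

**Remark 3.8.** By Remark 2.2, Theorem 3.6 applies under the assumptions of [1, Theorem 3.7]. The auxiliary variables $x^k$ and $v^k$ used there converge weakly as well. Indeed, by [1, (2.21) and (2.22)], $x^k+v^k+rAu^k$ is constant and $v^k-x^k=\lambda^k+r(Au^k+Bp^k-c)$.

## 4 Feasible Preconditioners and Sharpness of the Criterion

### 4.1 The Exact Region for the Numerical Range

In this subsection, let $S>0$ and $D>0$. The latter makes the update of $u$ well-defined for every $F$ satisfying (2.5). The numerical range of $N$ relative to $S$ is
$$
\mathcal W:=\{\langle Nz,z\rangle\ :\ z\in X_{\mathbb C},\ \|z\|_S=1\}.
$$
It is bounded, symmetric with respect to the real axis, and convex by the Toeplitz–Hausdorff theorem. In particular, it does not change if $N$ and $S$ are applied componentwise on $X\times X$.

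For $\alpha>0$, let $\mathcal C_\alpha$ be the class of all problems (2.1) on $X$ or $X\times X$, together with $r$ and $L$, that have a saddle point and satisfy (2.3)–(2.5) and $rA^*A\le\alpha S$. The spaces $Y$ and $Z$ are arbitrary. Recall the region $\Omega_\alpha$ from (1.1).

**Theorem 4.1.** *Let $S>0$, $D>0$ and $\alpha\ge\frac13$.*

*(i) If $\overline{\mathcal W}\subset\Omega_\alpha$, then $N$ is feasible for every problem in $\mathcal C_\alpha$. Hence* (PADMM) *converges weakly to a saddle point, and $\{u^k\}$ converges strongly.*

*(ii) If $\mathcal W\not\subset\Omega_\alpha$, then for each $r>0$ there is a problem in $\mathcal C_\alpha$ on $X\times X$ for which $\{u^k\}$ does not converge weakly for some initial value. One can take $rA^*A=\alpha S$, $B=-I$, $L=rI$, $F$ quadratic on a subspace, and $G$ the indicator functional of a subspace.*

*In particular, if $X$ is finite-dimensional, then* (PADMM) *converges for all problems in $\mathcal C_\alpha$ and all initial values if and only if $\mathcal W\subset\Omega_\alpha$.*

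*Proof.* (i) Choose $\vartheta=\frac{1+\alpha}{2\alpha}\in(\frac12,2]$. For $t\ge0$, write $\theta=\theta(t)$ and put
$$
\beta:=\frac1{2\theta-1}\in[\min\{\alpha,1\},\alpha],\qquad\text{so that}\qquad\theta=\frac{1+\beta}{2\beta}.
$$
Let $\|z\|_S=1$ and $\nu=\langle Nz,z\rangle$. Either $\chi(t)=0$, or $\theta=\vartheta$ and $\beta=\alpha$. In both cases, $r\chi(t)\|Az\|^2\le\chi(t)\beta$. Since $1+(1-\theta)\beta=\theta\beta$, it follows that
$$
\Phi_t(z)\ge\theta\beta\,t^2-2|\operatorname{Im}\nu|\,t+\theta\,(4\operatorname{Re}\nu+2-3\beta).
$$
For fixed $\beta$ and $\nu$, the right-hand side is a quadratic form evaluated at $(t,1)$. As $\theta^2\beta=(1+\beta)^2/(4\beta)$, this form is positive definite by (1.1). The pairs $(\nu,\beta)$ range over the compact set $\overline{\mathcal W}\times[\min\{\alpha,1\},\alpha]$. Hence $\Phi_t(z)\ge\varepsilon'(t^2+1)$ for some $\varepsilon'>0$. Since $\|z\|_D^2=1+\operatorname{Re}\nu$ is bounded, (2.6) follows. Theorem 3.6 and Corollary 3.7 give the claim.

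(ii) Choose $z$ with $\|z\|_S=1$ and $\beta\in(0,\alpha]$ such that $\nu=\langle z,Nz\rangle$ violates the inequality in (1.1). Put $\theta=\frac{1+\beta}{2\beta}$ and consider the equation
$$
\beta\xi^2+2(1+\beta)\xi+4\nu+2-3\beta=0,\quad\text{i.e.,}\quad(\xi+2\theta)^2=4\theta^2-\frac{4\nu+2-3\beta}\beta.\tag{4.1}
$$
A complex number $s$ has a square root with real part at least $2\theta$ if and only if $\operatorname{Re}s\ge4\theta^2-(\operatorname{Im}s)^2/(16\theta^2)$. For the right-hand side of (4.1), this condition reads
$$
(\operatorname{Im}\nu)^2\ge\theta^2\beta\,(4\operatorname{Re}\nu+2-3\beta),
$$
which holds by our choice. So (4.1) has a root with $\operatorname{Re}\xi\ge0$. We have $\xi\ne1$, because $\xi=1$ would force $\nu=-1$, contrary to $D>0$. Put
$$
\zeta:=\frac{\xi+1}{\xi-1},\qquad b:=1-\zeta^{-1}=\frac2{1+\xi}.
$$
Then $|\zeta|\ge1$ and $\zeta\ne1$, and (4.1) becomes
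$$
\beta(1-b^2)/b+b\nu+1=0.\tag{4.2}
$$

Identify $X\times X$ with $X_{\mathbb C}$, regarded as a real space. Let $Y=Z=X_{\mathbb C}\times X_{\mathbb C}$, $B=-I$, $c=0$, $L=rI$ and
$$
A=(A_1,A_2),\qquad A_1=\sqrt{\beta/r}\;S^{1/2},\qquad A_2=\sqrt{(\alpha-\beta)/r}\;S^{1/2}.
$$
Let $F=\frac12\|\cdot\|_S^2$ on the real two-dimensional subspace $\mathbb Cz$ and $F=\infty$ elsewhere. Let $G$ be the indicator functional of $\{0\}\times X_{\mathbb C}$. This problem belongs to $\mathcal C_\alpha$ and has the saddle point $0$. Define
$$
u^k=\zeta^kz,\qquad p^k=(0,A_2u^k),\qquad\lambda^k=(rA_1u^k/b,\ 0).
$$
The third line of (2.9) with $\mu=0$ holds for all $k$, including $k=0$, and so does the second line. The first line requires that
$$
f^k-Su^k=-\zeta^k\Big(\frac{\beta(1-b^2)}bSz+bNz+Sz\Big)
$$
be orthogonal to $\mathbb Cz$, and this is (4.2). The sequence is therefore generated by (PADMM), while $\zeta^kz$ does not converge weakly.

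The last statement follows because $\mathcal W$ is closed in finite dimensions. □

In terms of scalar bounds, the theorem takes the following form.

**Corollary 4.2.** *Let $\sigma>0$, $a\ge\sigma/3$, $\nu_1>-\sigma$ and $\nu_2\ge0$. Consider all problems with a saddle point that satisfy* (2.3) *and* (2.4)*, in which $F$ is strongly convex with modulus $\sigma$ and $r\|A\|^2\le a$. Consider all preconditioners with $\frac12(N+N^*)\ge\nu_1I$ and $\|N_a\|\le\nu_2$. Then* (PADMM) *converges weakly to a saddle point in all these cases if and only if*
$$
\nu_2^2<\frac{(\sigma+b)^2}{4b}\,(4\nu_1+2\sigma-3b)\qquad\text{for all }b\in(0,a].\tag{4.3}
$$

*Proof.* Take $S=\sigma I$ and $\alpha=a/\sigma$. Then $\overline{\mathcal W}$ lies in the half-strip $\sigma\operatorname{Re}\nu\ge\nu_1$, $\sigma|\operatorname{Im}\nu|\le\nu_2$. Condition (4.3) says that this half-strip is contained in $\Omega_\alpha$. If (4.3) fails, apply Theorem 4.1 (ii) to $X=\mathbb R^2$ and $N=\begin{pmatrix}\nu_1&-\nu_2\\\nu_2&\nu_1\end{pmatrix}$. □

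For example, let $\sigma=1$ and $\nu_1=a=100$. The exact threshold (4.3) for $\nu_2^2$ then lies between $398$ and $399$, whereas Remark 2.2 only covers $\nu_2^2<102$. The difference is due to the non-constant function $\theta$, and hence to Lemma 3.3.

### 4.2 Inner Iterations for Linear Subproblems

Let $F(u)=\frac12\langle Su,u\rangle-\langle f_0,u\rangle$, so that $T:=S+rA^*A>0$ by (2.3). With $M=N+S$, the update of $u$ is one step of a stationary linear iteration,
$$
u^{k+1}=u^k+M^{-1}\big[A^*(-rBp^k-\lambda^k+rc)+f_0-Tu^k\big].\tag{4.4}
$$
Feasibility can be read off from its contraction number, without any symmetry of $M$.

**Proposition 4.3.** *Let $S\ge\sigma T$ with $0<\sigma<\frac13$. Let $M\in\mathcal L(X)$ be invertible, and let $\rho$ be the operator norm of $I-M^{-1}T$ with respect to $\|\cdot\|_T$. If*
$$
\rho^{2n}<\frac\sigma{1+\sigma},
$$
*then $n$ steps of the form* (4.4) *with the same right-hand side correspond to a feasible preconditioner.*

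*Proof.* The $n$ steps amount to one step with $M_n=T\big(I-(I-M^{-1}T)^n\big)^{-1}$, whose contraction number is at most $\rho^n$. So we may assume $n=1$, and then $\gamma_1:=\rho^2/(1-\rho^2)<\sigma$.

Let $\|z\|_T=1$ and $h:=T^{-1}(M-T)z$. Since $h=(I-M^{-1}T)(z+h)$, we have $\|h\|_T\le\rho\|z+h\|_T$. Write $\langle(M-T)z,z\rangle=x_1+ix_2$. Then
$$
x_1^2+x_2^2\le\|h\|_T^2\le\gamma_1(1+2x_1).
$$
In particular, $x_1$ and $x_2$ are bounded, and $\langle Dz,z\rangle=1+x_1\ge0$.

In the notation of Remark 2.2, $\langle Wz,z\rangle=4x_1+1+\|z\|_S^2$, and $\|z\|_S^2\ge\sigma$. Furthermore,
$$
\sigma(4x_1+1+\sigma)-x_2^2\ge(x_1+2\sigma-\gamma_1)^2+(\sigma-\gamma_1)(1-3\sigma+\gamma_1).
$$
The last product is a positive constant. Both conditions in Remark 2.2 therefore hold for sufficiently small $\eta>0$. □

## 5 Conclusions

We extended the weak convergence theorem for the preconditioned ADMM to preconditioners of the first block that are not self-adjoint. For positive definite $S$ and $rA^*A\le\alpha S$ with $\alpha\ge\frac13$, the resulting criterion describes the admissible numerical ranges exactly. The only case left undecided for this class is the infinite-dimensional borderline in which $\mathcal W\subset\Omega_\alpha$ but $\overline{\mathcal W}$ touches the boundary.

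Two further questions remain open. For an individual operator $A$ with $A^*A$ not proportional to $S$, we have shown that feasibility is sufficient, but not that it is necessary. Also, the second preconditioner $L$ has been kept self-adjoint, and we do not know the exact condition when both preconditioners have a skew part.
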